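# Optimally Concentrated Run Counts for Private Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Private hyperparameter tuning runs a differentially private (DP) base mechanism a hidden, random number $K$ of times and releases the best result. To make $K$ predictable, recent work draws it from a Poisson or binomial distribution (Papernot and Steinke, 2022; Koskela et al., 2024). We determine how tightly $K$ can be concentrated around a target $m$, in the worst case over base mechanisms.

Suppose that selection must turn every $\epsilon_0$-DP mechanism into a $c\epsilon_0$-DP one, for all $\epsilon_0$. For large $c$ and $m\ge c^3$, the smallest possible values of $\mathbb E(K/m-1)^2$ and of $\mathbb P(K\ne m)$ are both $(1+O(1/c))\,e^{1-c}$. Earlier distributions have relative variance of order $c^{-2}$ or more.

We then treat arbitrary privacy profiles. For small $v$ and $m\ge\log^2(1/v)$, one mixture of binomials is optimal among all distributions with $\mathbb E(K/m-1)^2\le v$, for all base profiles at once. This holds up to a factor $1+o(1)$ in $\epsilon$ as $v\to0$, and a factor polynomial in $\log(1/v)$ and $1/\epsilon$ in $\delta$. For a fixed Gaussian profile and a small fixed $\delta$, Poisson and binomial counts need $\epsilon=e^{\Omega(\sqrt{\log m})}$, whereas the optimum at Poisson concentration is $(1+o(1))\log m$.

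## 1 Introduction

A tuning budget is usually a number: we can afford $m$ training runs, and we want the best of them. Differential privacy sits badly with this plan. The best of exactly $m$ runs of an $\epsilon_0$-DP mechanism can have pure privacy cost $m\epsilon_0$, as if all the runs had been released.

Liu and Talwar (2019) showed that a geometrically distributed number of runs reduces the cost to $3\epsilon_0$. The drawback is that $K$ then fluctuates on the scale of its mean, so that the search may end far too early or overrun its budget (see Ponomareva et al., 2023).

Several papers offer more concentrated distributions. Papernot and Steinke (2022) analyze the truncated negative binomial and Poisson distributions. Cohen et al. (2023) and Ghazi et al. (2025) keep each of a fixed list of runs with a shared random probability, which makes $K$ a mixture of binomials. Koskela et al. (2024), our starting point, bound the privacy profile of selection in terms of that of the base mechanism, and propose the binomial distribution in order to concentrate $K$ further. For a fixed $K$, Cohen and Lyu (2023) prove $(O(\epsilon_0\log(1/\delta)),\delta)$-DP. On the negative side, Papernot and Steinke (2022) and Xiang et al. (2024) give tight examples for particular distributions, and Talwar (2024) bounds the expected number of runs needed for a given failure probability.

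These results leave open how much randomness in $K$ is necessary. We answer this with upper and lower bounds that match asymptotically, and the answer is that $K$ can almost always equal $m$. For pure DP we find the optimal trade-off with its leading constant (Theorem 3.4). The gain is visible at practical sizes. Let $K=100$ with probability $0.99$, and otherwise let it be uniform on $\{0,\dots,100\}$. Selection then multiplies $\epsilon_0$ by at most $8$. For the binomial distribution with nearly the same mean and variance, the worst-case multiplier exceeds $75$.

Our main result covers all privacy profiles, including point-wise $(\epsilon,\delta)$-guarantees and numerically computed profiles. At every sufficiently tight level of concentration, and for $m$ not too small, a single distribution is nearly optimal for all of them (Theorems 5.2 and 5.3, Corollary 5.4).

We give two applications. The first shows that, for small $\delta$, the same overhead is paid up to an additive constant by any mechanism that approximates the best of $m$ runs in total variation, however it is built. The second determines the optimal $\epsilon$ for Gaussian profiles up to an additive constant, for fixed noise scale and small fixed $\delta$.

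We build on the generating function formula of Papernot and Steinke (2022), the recipe of Koskela et al. (2024), and the random dropping of Cohen et al. (2023) and Ghazi et al. (2025). Mixing in a rare fallback is a familiar way to obtain pure DP (see, e.g., Lin et al., 2025). Here the fallback is itself a selection algorithm, so its cost does not depend on the output space.

## 2 Preliminaries

We write $X\sim X'$ for neighboring datasets, under either the add/remove or the replacement relation. The hockey-stick divergence is
$$H_{e^\epsilon}(P\|P')=\sum_y\,[P(y)-e^\epsilon P'(y)]_+ .$$
The privacy profile of a mechanism is the supremum of this divergence over its output distributions on neighboring datasets. The mechanism is $(\epsilon,\delta)$-DP exactly when its profile at $\epsilon$ is at most $\delta$.

A base mechanism $Q$ has a finite, totally ordered output space. The selection algorithm $A_K$ draws $K\in\{0,1,\dots\}$ independently of the data, runs $Q$ independently $K$ times and releases only the largest output. It releases $\bot$ if $K=0$. We assume $\mathbb EK<\infty$. Throughout, $m\ge10$ is an integer, the target number of runs.

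**Definition 2.1.** The *dispersion* of $K$ is $V_m(K)=\mathbb E\min\{1,(K/m-1)^2\}$.

The dispersion is at most $\mathbb P(K\neq m)$ and at most $\mathbb E(K/m-1)^2$, so our lower bounds apply to both measures. Our constructions have $K\le m$ and small $\mathbb P(K\ne m)$, which bounds all three.

**Definition 2.2.** A *profile bound* is a non-increasing function $\delta_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0)$. A base mechanism is *admissible* if its privacy profile is at most $\delta_0$. For $\epsilon\ge0$, we let $\Delta_K(\epsilon)$ be the supremum of the privacy profile of $A_K$ at $\epsilon$ over admissible base mechanisms.

Pure $\epsilon_0$-DP corresponds to $\delta_0(\epsilon)=\mathbf 1\{\epsilon<\epsilon_0\}$. For $x\ge0$, define
$$\tau(x)=\inf_{\epsilon_1\ge0}\big\{e^{\epsilon_1}x+m\,\delta_0(\epsilon_1)\big\}.$$
If a randomized test of an admissible mechanism accepts with probability $x/m$, then on a neighboring dataset it accepts with probability at most $\tau(x)/m$. The following facts are immediate from the definition, and we use them freely:

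- $\tau$ is continuous and concave, and $x\le\tau(x)\le x+m$;
- $\tau(x)-x$ is non-decreasing, and $\tau(x)/x$ is non-increasing.

Let $\varphi(s)=\mathbb E s^K$, and define the non-increasing function
$$z(x)=\frac1m\,\varphi'\Big(1-\frac xm\Big)=\mathbb E\Big[\frac Km\Big(1-\frac xm\Big)^{K-1}\Big],\qquad 0\le x\le m .$$
As in Papernot and Steinke (2022), the output distribution of $A_K$ is
$$A(y)=\varphi(Q(\le y))-\varphi(Q(<y))=\int_{mQ(>y)}^{mQ(\ge y)}z(x)\,dx. \tag{2.1}$$

Let $f(x)=[1-x/m]_+^{m-1}$. If $K\sim\mathrm{Bin}(m,\Lambda)$ for a random $\Lambda\in[0,1]$, then $z(x)=\mathbb E[\Lambda f(\Lambda x)]$. The inequalities $-u/(1-u)\le\log(1-u)\le-u-u^2/2$ give
$$f(x)\le e^{1-x}\ \text{ on }[0,m],\qquad f(x)\ge e^{-x}\ \text{ on }[0,1],\qquad f(x)\ge e^{-x-1}\ \text{ on }[0,\sqrt m], \tag{2.2}$$
$$(1-x/m)^{m-2}\le e^{-x}\ \text{ on }[5,m]. \tag{2.3}$$

All proofs are in the appendix.

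## 3 Optimal Concentration for Pure DP

We begin with pure DP, where the trade-off is described by a single number.

**Definition 3.1.** $K$ has *privacy factor* $c\geq 1$ if, for every $\epsilon_0>0$ and every $\epsilon_0$-DP base mechanism, $A_K$ is $c\epsilon_0$-DP.

We compare against the following results.

**Theorem 3.2** (Papernot and Steinke, 2022, Corollary 3; Cohen et al., 2023, Theorem 1). *Let $\eta>0$. The truncated negative binomial distribution with shape $\eta$ has privacy factor $2+\eta$. So does $\mathrm{Bin}(n,\Lambda)$, where $\mathbb P(\Lambda\le t)=t^\eta$ on $[0,1]$.*

With $c=2+\eta$, the ratios $\mathrm{Var}(K)/(\mathbb EK)^2$ of these two distributions tend to $1/(c-2)$ and $1/(c(c-2))$ as the mean grows. To treat all distributions, we use a differential criterion.

**Lemma 3.3.** *If $-xz'(x)\le(c-1)z(x)$ on $(0,m)$, then $K$ has privacy factor $c$. Conversely, if $K$ has privacy factor $c$, then this inequality holds on $(0,m/2]$.*

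For $\mathrm{Poisson}(m)$ we have $z(x)=e^{-x}$, and for $\mathrm{Bin}(n,m/n)$ we have $z(x)=(1-x/n)^{n-1}$. Both therefore require $c\ge1+m/2$. The obstruction lies at large $x$, where $z$ is exponentially small, so an exponentially small change to the distribution can remove it.

**Theorem 3.4.** *There are absolute constants $C$ and $c_0$ such that the following hold for all $c\ge c_0$ and $m\ge c^3$.*

*(a) Every $K$ with privacy factor $c$ satisfies $V_m(K)\ge(1-C/c)\,e^{1-c}$.*

*(b) Let $p=(1+C/c)\,e^{1-c}$, and let $\mathbb P(J=j)=(1-p)p^j$ for $j\ge0$. Then $K\sim\mathrm{Bin}(m,c^{-J})$ has privacy factor $c$. It satisfies $K\le m$ and $\mathbb P(K\ne m)\le p$.*

Thus, for $m$ large enough, dispersion $v$ costs a factor $\log(1/v)+1+o(1)$ as $v\to0$. Theorem 3.2 needs a factor of order $v^{-1/2}$ or more. The next result gives explicit constants.

**Proposition 3.5.** *Let $m\ge100$. Let $K=m$ with probability $0.99$, and otherwise let $K$ be uniform on $\{0,\dots,m\}$. Then $K$ has privacy factor $8$.*

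For $m=100$, this distribution has mean $99.5$ and variance $33.25$. The distribution $\mathrm{Bin}(150,2/3)$ has mean $100$ and variance $100/3$, and Lemma 3.3 at $x=50$ shows that its privacy factor is at least $75.5$.

## 4 General Bounds for Private Selection

The recipe of Koskela et al. (2024) bounds the ratio of two values of $\varphi'$ uniformly and shifts the base profile by its logarithm. We need a version that treats different ranges of quantiles separately. Their recipe is the case of one interval.

**Theorem 4.1.** *Partition $[0,m]$ into finitely many intervals $I_j$. Suppose that $s_j\ge0$ and that $z(x)\le e^{s_j}z(x')$ whenever $x\in I_j$ and $x\le x'\le\min\{m,\tau(x)\}$. Then, for all $\epsilon\ge0$,*
$$\Delta_K(\epsilon)\le\sum_j\min\Big\{\int_{I_j}z,\ \ m\,\delta_0(\epsilon-s_j)\,\sup_{I_j}z\Big\}.$$

The same ratios give a lower bound. The proof adapts to arbitrary profiles the three-outcome example that Xiang et al. (2024) use for pure DP. See also Papernot and Steinke (2022, Appendix D).

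**Theorem 4.2.** *Let $\epsilon'\in\mathbb R$, $0\le x\le x'\le\tau(x)$ and $0\le w\le m\,\delta_0(\epsilon')$, with $x+x'+2w\le m$. Then, for all $\epsilon\ge0$,*
$$\Delta_K(\epsilon)\ge w\,\big(z(x+w)-e^{\epsilon-\epsilon'}z(x')\big).$$

## 5 Optimal Concentration for Arbitrary Privacy Profiles

In Sections 5 and 6 we fix a dispersion level $v$ and write
$$\ell=\log(1/v),\qquad \kappa=\frac{7\log\ell}{\ell}.$$
**All our results in these two sections assume $\ell\ge\ell_0$ and $m\ge\ell^2$**, where $\ell_0$ is a sufficiently large absolute constant. In particular, $\ell_0$ does not depend on $\delta_0$.

Let $x_*=\min\{x\ge0:\tau(x)\ge\ell\}$, which lies in $[0,\ell]$. The privacy overhead of dispersion $v$ will be
$$\Gamma=\ell-x_*+\log\frac{\tau(\ell)}{\ell}.$$
To describe the whole profile, we also define $G(d)=\min\{\tau(d)-d,\ \Gamma\}$ and
$$D_\pm(\epsilon)=\sup_{1\le d\le\ell}\ e^{-d}\,\min\Big\{1,\ m\,\delta_0\big(\epsilon-(1\pm\kappa)G(d)\big)\Big\}.$$
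Informally, with probability about $e^{-d}$ the selected output falls below the top $d/m$ fraction of the base distribution, and the overhead at that depth is $G(d)$.

### 5.1 Hedged Binomial Distribution

The existing profile bound for a Poisson count is the following.

**Theorem 5.1** (Koskela et al., 2024, Corollary 5.8). *If $K\sim\mathrm{Poisson}(m)$, then for all $\epsilon>0$ and $\epsilon_1\ge0$,*
$$\Delta_K(\epsilon)\le m\,\delta_0\big(\epsilon-m(e^{\epsilon_1}-1)-m\,\delta_0(\epsilon_1)\big).$$

We define the *hedged binomial* count $K_*\sim\mathrm{Bin}(m,\Lambda)$ as follows. With probability $1-v$ we set $\Lambda=1$. Otherwise we set $\Lambda=U^{\ell}$, with $U$ uniform on $[0,1]$. Then $K_*\le m$ and $\mathbb P(K_*\ne m)\le v$. The distribution depends only on $m$ and $v$.

**Theorem 5.2.** *For every profile bound and every $\epsilon\ge0$,*
$$\Delta_{K_*}(\epsilon)\le m\,\delta_0\big(\epsilon-(1+\kappa)\Gamma\big)\qquad\text{and}\qquad\Delta_{K_*}(\epsilon)\le10\,\ell\,D_+(\epsilon).$$

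One point of the base profile suffices to bound $\Gamma$. For $\epsilon_1\geq 0$ and $\delta_1=\delta_0(\epsilon_1)$, the inequality $\tau(x)\le e^{\epsilon_1}x+m\delta_1$ gives
$$\Gamma\le\ell-e^{-\epsilon_1}[\ell-m\delta_1]_++\log\big(e^{\epsilon_1}+m\delta_1/\ell\big).$$
Take $v=1/m$, the relative variance of $\mathrm{Poisson}(m)$, and suppose that $m\delta_1$ is negligible. Then the term $m(e^{\epsilon_1}-1)$ of Theorem 5.1 is replaced by about $(1-e^{-\epsilon_1})\log m+\epsilon_1$.

### 5.2 Arbitrary Distributions

No equally concentrated distribution does substantially better, for any base profile.

**Theorem 5.3.** *Suppose $V_m(K)\le v$. For every profile bound, every $\epsilon\ge0$ and every $\theta\in(0,1]$,*
$$\Delta_K(\epsilon)\ge\frac{\theta^2}{200}\,D_-(\epsilon+\theta).$$

**Corollary 5.4** (Universal optimality). *Suppose $V_m(K)\le v$. For every profile bound and every $\epsilon>0$,*
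$$\Delta_{K_*}\big((1+4\kappa)\epsilon\big)\le2000\,\ell\,\Big(1+\frac{\ell^2}{\epsilon^2}\Big)\,\Delta_K(\epsilon).$$

With $v=1/m$ and $m$ large, the comparison includes $\mathrm{Poisson}(m)$ and every binomial distribution with mean $m$.

## 6 Applications

### 6.1 Approximating the Best of $m$ Runs

One might hope to avoid the overhead by using a different kind of algorithm. Call a mechanism $M$ a *$v$-approximation* for $Q$ if, on every dataset, its output is within total variation distance $v$ of the best of exactly $m$ runs of $Q$. We allow $M$ to know $Q$, read the data directly and use unlimited computation. The proof of the next result uses a packing argument in the spirit of Liu and Talwar (2019, Appendix D).

**Theorem 6.1.** *Suppose $\delta_0(\epsilon')\ge1/m$. There is an admissible base mechanism for which every $(\epsilon,\delta)$-DP $v$-approximation with $\delta\le e^{-x_*}/50$ satisfies*
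$$\epsilon\ge\epsilon'+\Gamma-10.$$
*In particular, this holds whenever $\delta\le v/50$.*

Let $\epsilon_{\rm run}(\delta)$ be the infimum of those $\epsilon$ for which some $K$ with $V_m(K)\le v$ has $\Delta_K(\epsilon)\le\delta$. Let $\epsilon_{\rm all}(\delta)$ be the infimum of those $\epsilon$ for which every admissible base mechanism has an $(\epsilon,\delta)$-DP $v$-approximation. Any $K$ with $\mathbb P(K\ne m)\le v$ gives an upper bound on both.

**Corollary 6.2.** *Consider $\epsilon_0$-DP base mechanisms, and assume also that $m\ge e^{\epsilon_0}\ell$. Let $E=2\epsilon_0+(1-e^{-\epsilon_0})\log(1/v)$. Then*
$$(1-2\kappa)E\le\epsilon_{\rm run}(0)\le(1+\kappa)E,\qquad E-10\le\epsilon_{\rm all}(0)\le(1+\kappa)E .$$

The algorithm of Ghazi et al. (2025, Theorem 11), tuned so that its keep probability is $1$ with probability $1-v$, has the guarantee $2\epsilon_0+\log(1/v)$. Corollary 6.2 shows that the optimal coefficient of $\log(1/v)$ is $1-e^{-\epsilon_0}$.

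### 6.2 Gaussian Privacy Profiles

For $\epsilon\ge0$, let $\delta_0$ be the profile of the Gaussian mechanism with sensitivity $1$ and noise scale $\sigma$. For the geometric distribution and fixed $\sigma$ and $\delta$, Koskela et al. (2024) obtain $\epsilon=O(\sqrt{\log m})$. We determine how much concentration is compatible with this rate.

**Corollary 6.3.** *Fix $\sigma>0$ and $0<\delta\le10^{-3}$, and let $r=\sqrt{2\log m}/\sigma$. The following hold for all sufficiently large $m$, with constants depending only on $\sigma$ and $\delta$.*

*(a) If $\ell_0\le\ell\le\log^2m$, then both $\epsilon_{\rm run}(\delta)$ and $\epsilon_{\rm all}(\delta)$ equal $\log(1/v)+2r+O(1)$.*

*(b) If $K\sim\mathrm{Poisson}(m)$ or $K\sim\mathrm{Bin}(n,m/n)$ with $n\ge m$, then $\Delta_K(\epsilon)\le\delta$ requires $\epsilon=\Omega(e^{r})$.*

The rate $O(\sqrt{\log m})$ therefore forces $\mathbb E(K-m)^2\ge m^{2-o(1)}$. At Poisson concentration the optimum is $(1+o(1))\log m$, and the Poisson and binomial distributions exceed it by more than any power of $\log m$.

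## 7 Conclusions

For private selection, it is enough that the number of runs is occasionally far below its target. A rare event of this kind gives the asymptotically optimal trade-off between concentration and privacy under pure DP, and a nearly optimal one for every privacy profile.

Our lower bounds are worst-case over base mechanisms with a given profile, and a particular training algorithm may leak less. The upper bounds require $K$ to stay hidden, as in earlier work. On the rare event, the algorithm may make few runs or none. We have not optimized $c_0$ and $\ell_0$; for moderate parameters, Lemma 3.3 and Theorem 4.1 can be evaluated directly.

## A Proofs for Section 3

We use Theorems 4.1 and 4.2, which are proved independently in Appendix B. Throughout this appendix, $b=c-1$.

### A.1 Proof of Lemma 3.3

For $\epsilon_0$-DP we have $\tau(x)=\min\{e^{\epsilon_0}x,\ x+m\}$. The inequality in the lemma says that $x^bz(x)$ is non-decreasing. If it holds on $(0,m)$, then Theorem 4.1 applies with one interval and $s=b\epsilon_0$, and gives $\Delta_K(c\epsilon_0)=0$.

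Conversely, fix $0<x<m/2$ and take $\epsilon_0$ small. Apply Theorem 4.2 with $\epsilon=c\epsilon_0$ and $x'=e^{\epsilon_0}x$. Divide by $w$, and let $w\downarrow0$ and $\epsilon'\uparrow\epsilon_0$. This gives $z(x)\le e^{b\epsilon_0}z(e^{\epsilon_0}x)$. Differentiating at $\epsilon_0=0$ proves the inequality at $x$, and continuity extends it to $m/2$. ∎

### A.2 Proof of Theorem 3.4(a) (Lower Bound)

Let $u=c/m\le c^{-2}$, $Y=uK$ and $V=V_m(K)$. We may assume $V\le e^{1-c}$. Lemma 3.3 at $x=c$ gives
$$\mathbb E\Big[K(1-u)^{K-2}\big(b(1-u)-(K-1)u\big)\Big]\ge0.$$
Since $b(1-u)-(K-1)u\le b-Y$, the variable $h=Y(b-Y)(1-u)^K$ satisfies $\mathbb Eh\ge0$.

It is positive only when $Y<b$. In that case $(c-Y)(1+Y)=c+Y(b-Y)\ge c$, so $c/(c-Y)\le1+Y(1+Y)/c$. Therefore
$$h\le Y(c-Y)e^{-Y}=c\Big(1-\frac Km\Big)^2\,Ye^{-Y}\frac{c}{c-Y}\le\Big(\frac ce+2\Big)\Big(1-\frac Km\Big)^2,$$
where we used $Ye^{-Y}\le1/e$ and $Y^2(1+Y)e^{-Y}\le2$. As $K<m$ here, we get $\mathbb E[h]_+\le(c/e+2)V$.

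By Markov's inequality, the event $|Y-c|\le1/c$ has probability at least $1-c^4V=1-O(1/c)$. On this event,
$$-h\ge(c-1/c)(1-1/c)\,e^{-(c+1/c)/(1-u)}=(1-O(1/c))\,ce^{-c}.$$
Hence $(c/e+2)V\ge(1-O(1/c))\,ce^{-c}$, which is the claim. ∎

### A.3 Proof of Theorem 3.4(b) (Construction)

Let $\nu=1+(b-1)/m$. Differentiation gives
$$bf(t)+tf'(t)=(b-\nu t)(1-t/m)^{m-2}. \tag{A.1}$$
Put $\beta=b/\nu\in[b-1/c,\ b]$ and $k(t)=t(\beta-t)(1-t/m)^{m-2}$. Then
$$x\big(bz(x)+xz'(x)\big)=\nu(1-p)\sum_{j\ge0}p^j\,k(xc^{-j}).$$
By Lemma 3.3, it suffices to show that this sum is non-negative for $0<x<m$.

If $x\le\beta$, every term is non-negative. Otherwise let $n\ge1$ be minimal with $t:=xc^{-n}\le\beta$, so that $\beta/c<t\le\beta$. The terms with $j\ge n$ are non-negative, so it is enough to prove
$$k(t)+p\,k(t/c)\ \ge\ \sum_{i=1}^np^{-i}\,|k(c^it)|. \tag{A.2}$$
By (2.3), $|k(s)|\le s(s-\beta)e^{-s}$ for $\beta\le s\le m$. Also $p^{-1}\le e^b$. For large $c$, the terms with $i\ge2$ therefore add up to at most
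$$\sum_{i\ge2}e^{ib}(\beta c^{i-1})^2e^{-\beta c^{i-1}}\le e^{-c^2/2}.$$

*Case $t\le3$.* Here $k(t)\ge(1-O(1/c))\,cte^{-t}\ge1$. The term $i=1$ is at most $p^{-1}cte^{-t}\cdot(ct-\beta)e^{-bt}$, and
$$\max_{s}\,(cs-\beta)e^{-bs}=\frac cb\,e^{-1-b\beta/c}=(1+O(1/c))\,e^{-b}.$$
The right side of (A.2) is thus at most
$$\frac{1+O(1/c)}{1+C/c}\,k(t)+e^{-c^2/2},$$
where the implied constant does not depend on $C$. This is at most $k(t)$ if first $C$ and then $c_0$ are large enough.

*Case $t>3$.* The term $i=1$ is at most $e^b(3c)^2e^{-3c}\le9c^2e^{-2c}$. Since $3/c<t/c<1$, (2.2) gives $k(t/c)\ge3(\beta-1)/(ec)\ge1$. The left side of (A.2) is at least $p\ge e^{1-c}$, which exceeds $9c^2e^{-2c}+e^{-c^2/2}$ for large $c$.

Finally, $K=m$ whenever $J=0$. ∎

### A.4 Proof of Proposition 3.5

The uniform distribution on $\{0,\dots,m\}$ is $\mathrm{Bin}(m,U)$ with $U$ uniform on $[0,1]$. Hence $z=0.99f+0.01g$, where $g(x)=x^{-2}\int_0^xtf(t)\,dt$. By Lemma 3.3 we need $7z+xz'\ge0$.

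We have $7g+xg'\ge5g\geq0$. In (A.1) with $b=7$ we have $\nu\le1.06$, so $7f+xf'\ge0$ for $x\le6.6$. For $x>6.6$, we use (2.3) and $x^2\le64e^{(x-8)/4}$ to get
$$-x^2(7f+xf')\le1.06\,x^2(x-6.6)e^{-x}\le1.06\cdot64\cdot\tfrac43\,e^{-7.95}<0.033.$$
In the same range,
$$x^2g(x)\ge\frac m{m+1}-\int_{6.6}^\infty te^{-t}\,dt>0.97.$$
Thus $x^2(7z+xz')>0.05\cdot0.97-0.033>0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $Q,Q'$ be the base distributions on neighboring datasets, and let $A,A'$ be the corresponding output distributions. The output $\bot$ has the same probability under both and contributes nothing.

For an outcome $y$ and $t\in[0,1]$, put $x=m(Q(>y)+tQ(y))$, and define $x'$ in the same way from $Q'$. These are $m$ times the acceptance probabilities of one randomized test, so $x'\le\tau(x)$. Let $j(x)$ be the index of the interval containing $x$. Then $z(x')\ge e^{-s_{j(x)}}z(x)$, by assumption if $x'\ge x$ and by monotonicity otherwise. From (2.1),
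$$[A(y)-e^\epsilon A'(y)]_+\le\int_0^1m\,z(x)\,\big[Q(y)-e^{\epsilon-s_{j(x)}}Q'(y)\big]_+\,dt .$$
Sum over $y$ and consider the contribution of the pairs $(y,t)$ with $x\in I_j$. Bounding the bracket by $Q(y)$ shows that it is at most $\int_{I_j}z$. Bounding $z(x)$ by its supremum shows that it is at most $m\,\delta_0(\epsilon-s_j)\sup_{I_j}z$. ∎

### B.2 Proof of Theorem 4.2

Let $w'=w\min\{1,e^{-\epsilon'}\}$. On three outcomes $y_1>y_2>y_3$, define
$$P=\tfrac1m\,(x,\ w,\ m-x-w),\qquad P'=\tfrac1m\,(x',\ w',\ m-x'-w'). \tag{B.1}$$
We check that this pair satisfies the profile bound in both directions.

First, $w\le\tau(w')$. Indeed, for $\epsilon_1\geq0$ we have $e^{\epsilon_1}w'\ge w$ if $\epsilon_1\ge\epsilon'$, and $m\,\delta_0(\epsilon_1)\ge w$ otherwise. Together with $w'\le w$ and $x\le x'\le\tau(x)$, this handles the events $\{y_1\}$ and $\{y_2\}$. For their union,
$$x'+w'\le\tau(x)+w\le\tau(x+w),\qquad x+w\le x'+\tau(w')\le\tau(x'+w').$$
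Every remaining event is the complement of some $S\subseteq\{y_1,y_2\}$, and $P(S)+P'(S)\le1$. For $\epsilon_1\ge0$,
$$P(S^c)-e^{\epsilon_1}P'(S^c)=P'(S)-e^{\epsilon_1}P(S)-(e^{\epsilon_1}-1)\big(1-P(S)-P'(S)\big)\le\delta_0(\epsilon_1).$$
The same holds with $P$ and $P'$ exchanged.

The mechanism with distribution $P$ on one dataset and $P'$ on all others is therefore admissible. By (2.1) and monotonicity, $A(y_2)\ge w\,z(x+w)$ and $A'(y_2)\le w'z(x')\le e^{-\epsilon'}w\,z(x')$. ∎

## C Proofs for Section 5

Inequalities involving only $\ell$ are asserted for $\ell\ge\ell_0$.

### C.1 Proof of Theorem 5.2 (Hedged Binomial Distribution)

**Lemma C.1.** *For $K_*$ and $0\le x\le x'\le\min\{m,\tau(x)\}$,*
$$\log\frac{z(x)}{z(x')}\le(1+\kappa)\,G(\min\{x,\ell\}).$$

*Proof.* Let $\eta=1/\ell$ and $L_+=\ell+5\log\ell\le2\ell$. We have $z=(1-v)f+vg$, where
$$g(t)=\eta\,t^{-1-\eta}\int_0^ts^\eta f(s)\,ds .$$
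Thus $-g'(t)\le(1+\eta)g(t)/t$. For $t\ge1$, (2.2) and $\int_0^1se^{-s}ds>1/4$ give $g(t)\ge\eta t^{-1-\eta}/4$.

For $t\ge L_+$ we have $4\ell^2t^{2+\eta}e^{-t}\le v$, since the left side is decreasing and is $O(v/\ell)$ at $L_+$. By (2.3), it follows that $-f'(t)\le e^{-t}\le\eta v\,g(t)/t$. Hence $-z'(t)/z(t)\le(1+2\eta)/t$ on $[L_+,m]$.

For $t\le L_+$, the ratio $-z'(t)/z(t)$ is a weighted mean of $(K_*-1)/(m-t)$. It is therefore at most $m/(m-2\ell)\le1+3/\ell$.

Let $\omega(t)=1$ for $t\le L_+$ and $\omega(t)=1/t$ for $t>L_+$. We have shown that
$$\log\frac{z(x)}{z(x')}\le\Big(1+\frac3\ell\Big)\int_x^{\tau(x)}\omega(t)\,dt. \tag{C.1}$$
The integral is at most $\tau(x)-x$. We claim that it is also at most $(L_+/\ell)\,\Gamma$.

Let $\bar x=\max\{x,L_+\}$. The part of the integral above $L_+$ is at most $\log(\tau(\bar x)/\bar x)\le\log(\tau(\ell)/\ell)$.

Let $x_1=L_+x_*/\ell$. The part below $L_+$ is at most $L_+-x_1=(L_+/\ell)(\ell-x_*)$. This is clear if $x\ge x_1$. If $x<x_1$, then $x_*>0$, so $\tau(x_*)=\ell$ and $\tau(x_1)\le L_+$. Hence $\tau(x)-x\le\tau(x_1)-x_1\le L_+-x_1$. This proves the claim.

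Next, $\ell-x_*\le\tau(x_*)-x_*\le\tau(\ell)-\ell$ and $\log(\tau(\ell)/\ell)\le(\tau(\ell)-\ell)/\ell$. Therefore
$$\Gamma\le(1+1/\ell)\,G(\ell). \tag{C.2}$$
The lemma follows from (C.1), the two bounds on the integral and (C.2), because $(1+3/\ell)(L_+/\ell)(1+1/\ell)\le1+\kappa$. ∎

For the first bound of the theorem, apply Theorem 4.1 with one interval, using $z\le1$ and $G\le\Gamma$.

For the second, use the intervals $[d-1,d)$ for $d=1,\dots,\lfloor\ell\rfloor$, and assign $d=\ell$ to the remaining interval $[\lfloor\ell\rfloor,m]$. As $G$ is non-decreasing, Lemma C.1 allows the shift $(1+\kappa)G(d)$ on each. The interval with label $d$ lies in $[d-1,m]$. By (2.2), $g\le1$ and $\int_0^mg\le1$, both the supremum and the integral of $z$ on it are at most $e^{2-d}+v\le9e^{-d}$. Theorem 4.1 gives $\Delta_{K_*}(\epsilon)\le9(\ell+1)D_+(\epsilon)\le10\ell D_+(\epsilon)$. ∎

### C.2 Proof of Theorem 5.3 (Arbitrary Distributions)

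Let $L_-=\ell-4\log\ell$. We first show that small dispersion forces $z$ to decay exponentially up to $L_-$.

**Lemma C.2.** *Suppose $V_m(K)\le v$. For $1\le t\le L_-+1$,*
$$z(t)\ge\frac{e^{-t}}8,\qquad1-\frac3\ell\le-\frac{z'(t)}{z(t)}\le2 .$$
*For $L_-\le t\le m$, we have $z(t)\le v\ell^6/t$.*

*Proof.* Let $B$ be the event $|K/m-1|>1/\ell$. Then $\mathbb P(B)\le v\ell^2$.

Take $1\le t\le L_-+1$, so that $t\le\ell-1$ and $t/m\le1/\ell$. Outside $B$,
$$\frac Km\Big(1-\frac tm\Big)^{K-1}\ge\Big(1-\frac1\ell\Big)\exp\Big(-t\,\frac{\ell+1}{\ell-1}\Big)\ge\Big(1-\frac1\ell\Big)e^{-t-2}.$$
This gives $z(t)\ge e^{-t}/8$, and hence $\mathbb P(B)/z(t)\le8e/\ell^2$.

The ratio $-z'(t)/z(t)$ is the mean of $(K-1)/(m-t)$ with weights $\frac Km(1-t/m)^{K-1}$. Values $K<(1-1/\ell)m$ carry total weight at most $\mathbb P(B)$. For all other values, $(K-1)/(m-t)\ge1-2/\ell$. The ratio is therefore at least $(1-2/\ell)(1-8e/\ell^2)\ge1-3/\ell$.

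Outside $B$ we have $(K-1)/(m-t)\le3/2$. Since $\binom K2u^2(1-u)^{K-2}\le1$ for $u\in[0,1]$, the event $B$ contributes at most $2\mathbb P(B)/t^2$ to $-z'(t)$. The ratio is therefore at most $3/2+16e/\ell^2\le2$.

Now take $t\ge L_-$. On $B$ use $Ku(1-u)^{K-1}\le1$, and outside $B$ use $(K-1)/m\ge1-2/\ell$. This gives
$$t\,z(t)\le v\ell^2+2t\,e^{-(1-2/\ell)t}.$$
The right side decreases in $t$, and at $L_-$ it is at most $v\ell^2+2e^2v\ell^5\le v\ell^6$. ∎

**Lemma C.3.** *Suppose $V_m(K)\le v$ and $1\le d\le\ell$. There are $x$ and $x'$ with $1\le x\le\min\{d,L_-\}$ and $x\le x'\le\min\{\tau(x),m/2\}$ such that*
$$\log\frac{z(x)}{z(x')}\ge(1-\kappa)\,G(d).$$

*Proof.* We apply Lemma C.2 in three cases.

*Case $\tau(d)\le L_-$.* Take $x=d$ and $x'=\tau(d)$. The log-ratio is at least $(1-3/\ell)(\tau(d)-d)$.

*Case $\tau(1)\ge L_-$.* Take $x=1$ and $x'=\min\{\tau(1),m/2\}\ge L_-$. Since $\tau(1)\le m+1$, we have $x'\ge\tau(1)/3\ge\tau(\ell)/(3\ell)$. The log-ratio is at least
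$$\log\frac{x'}{8e\,v\ell^6}\ge\ell-7\log\ell+\log\frac{\tau(\ell)}\ell\ge(1-\kappa)\Gamma .$$

*Case $\tau(1)<L_-<\tau(d)$.* Choose $x\in(1,d)$ with $\tau(x)=L_-$, and take $x'=L_-$. The log-ratio is at least $(1-3/\ell)(L_--x)$.

We compare this with $\Gamma$. Since $\tau(x\ell/L_-)\le\ell$ and $\tau$ is strictly increasing, $x_*\ge x\ell/L_-$. Also, by convexity of $s\mapsto\log(L_-/s)$ on $[1,L_-]$,
$$\log\frac{\tau(\ell)}\ell\le\log\frac{L_-}x\le(L_--x)\,\frac{\log L_-}{L_--1}.$$
Hence
$$\Gamma\le\Big(\frac\ell{L_-}+\frac{\log L_-}{L_--1}\Big)(L_--x)\le\Big(1+\frac{6\log\ell}\ell\Big)(L_--x),$$
and the log-ratio is at least $(1-\kappa)\Gamma$. ∎

To prove the theorem, fix $d$ and take $x,x'$ from Lemma C.3. Set
$$\epsilon'=\epsilon+\theta-(1-\kappa)G(d),\qquad w=\frac\theta4\min\{1,\ m\,\delta_0(\epsilon')\}.$$
Then $x+x'+2w\le\ell+m/2+1\le m$. Lemma C.2 gives $z(x+w)\ge e^{-\theta/2}z(x)$, and Lemma C.3 gives $e^{\epsilon-\epsilon'}z(x')\le e^{-\theta}z(x)$. By Theorem 4.2,
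$$\Delta_K(\epsilon)\ge w\,z(x)\big(e^{-\theta/2}-e^{-\theta}\big)\ge\frac{\theta^2}{64e}\,e^{-d}\min\{1,\ m\,\delta_0(\epsilon')\}.$$
Take the supremum over $d$, and note that $64e<200$. ∎

### C.3 Proof of Corollary 5.4

Let $\lambda=(1+\kappa)/(1-\kappa)$. For every real $t$ we have $\delta_0(\lambda t)\le\delta_0(t)$, and so $D_+(\lambda t)\le D_-(t)$. Take $\theta=\min\{1,\epsilon/\ell\}$. Then $\lambda(\epsilon+\theta)\le(1+4\kappa)\epsilon$, and Theorems 5.2 and 5.3 give
$$\Delta_{K_*}\big((1+4\kappa)\epsilon\big)\le10\ell\,D_-(\epsilon+\theta)\le2000\,\ell\,\theta^{-2}\Delta_K(\epsilon).\qquad∎$$

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Consider parameters with $0\le x\le\ell$, $x\le x'\le\min\{\tau(x),m/2\}$ and $0\le a<x'$, to be chosen below. Put $w'=\min\{1,e^{-\epsilon'}\}$ and
$$N=\lfloor(x'-a)/w'\rfloor+1\ge(x'-a)\,e^{\epsilon'}.$$
On outcomes $y_0>y_1>\dots>y_{N+1}$, define the following distributions. Each puts its remaining mass on $y_{N+1}$.

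- $Q_0$ gives mass $w'/m$ to each of $y_1,\dots,y_N$, and mass $(x'-(N-1)w')/m\ge a/m$ to $y_0$.
- For $1\le i\le N$, $Q_i$ gives mass $1/m$ to $y_i$, and mass $(x/x')\,Q_0(y_j)$ to each $y_j$ with $0\le j\le N$ and $j\ne i$.

The pair $(Q_i,Q_0)$ is a post-processing of the pair (B.1) with $w=1$: split its first outcome among those $y_j$ in proportion to $Q_0$. It therefore satisfies the profile bound in both directions.

Take a dataset $X_0$ with $N$ distinct records. Obtain $X_i$ by removing the $i$-th record or, under the replacement relation, by replacing it with a new one. No two of $X_1,\dots,X_N$ are neighbors. The base mechanism with distribution $Q_i$ on $X_i$ and $Q_0$ on all other datasets is thus admissible.

On $X_i$, the outcomes above $y_i$ have mass at most $x/m$. By (2.1), the best of $m$ runs equals $y_i$ with probability at least $f(x+1)$. On $X_0$, it lies in $\{y_1,\dots,y_N\}$ with probability at most $(1-a/m)^m\le e^{-a}$. A $v$-approximation on $X_0$ therefore outputs some $y_i$, $1\le i\le N$, with probability at most $(e^{-a}+v)/N$. Privacy between $X_i$ and $X_0$ gives
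$$f(x+1)-v-\delta\le e^{\epsilon-\epsilon'}\,\frac{e^{-a}+v}{x'-a}. \tag{D.1}$$

*Case $x_*\le\ell-5$.* Take $x=x_*+1$, $x'=\min\{\tau(x),m/2\}$ and $a=\ell$. Write $\rho=\tau(\ell)/\ell$. We have $\tau(x)\ge\ell+1$, and by concavity
$$\tau(x)\ge(1-1/\ell)\,\tau(x_*)+\tau(x_*+\ell)/\ell\ge\ell-1+\rho .$$
Averaging these two bounds gives $\tau(x)-\ell\ge\rho/2$. Also $m/2-\ell\ge(1+m/\ell)/2\ge\rho/2$. Hence $x'-a\ge\rho/2$.

By (2.2), the left side of (D.1) is at least $(e^{-3}-e^{-5}-1/50)\,e^{-x_*}\ge e^{-x_*}/50$. It follows that
$$e^{\epsilon-\epsilon'}\ge\frac{\rho\,e^{-x_*}}{200\,v}=\frac{e^\Gamma}{200}.$$

*Case $x_*>\ell-5$.* Here $\tau(x_*)=\ell$, so $\Gamma\le5+\log(\ell/x_*)\le6$. Take $x=x'=1$ and $a=0$. Since $f(2)\ge e^{-3}$ and $v,\delta\le e^{5-\ell}$, (D.1) gives $\epsilon-\epsilon'\ge-4\ge\Gamma-10$. ∎

### D.2 Proof of Corollary 6.2

Here $\tau(x)=e^{\epsilon_0}x$ on $[0,\ell]$, so $\Gamma=(1-e^{-\epsilon_0})\ell+\epsilon_0=E-\epsilon_0$. Both upper bounds follow from Theorem 5.2.

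If $V_m(K)\le v$ and $\Delta_K(\epsilon)=0$, then Theorem 5.3 with $d=\ell$ and $\theta\downarrow0$ gives $\epsilon\ge\epsilon_0+(1-\kappa)G(\ell)$. By (C.2), this is at least $(1-2\kappa)E$. The lower bound on $\epsilon_{\rm all}(0)$ is Theorem 6.1 with $\epsilon'\uparrow\epsilon_0$. ∎

### D.3 Proof of Corollary 6.3

For $\epsilon\geq 0$, the Gaussian profile is $\delta_0(\epsilon)=\mathbb E[1-e^{\epsilon-W}]_+$, where $W\sim\mathcal N\big(\frac1{2\sigma^2},\frac1{\sigma^2}\big)$. Hence
$$\tfrac12\,\mathbb P(W>\epsilon+1)\le\delta_0(\epsilon)\le\mathbb P(W>\epsilon).$$
Define $\bar\epsilon(t)$ by $m\,\delta_0(\bar\epsilon(t))=t$. The upper $q$-quantile of the standard normal distribution is $\sqrt{2\log(1/q)}+o(1)$ as $q\to0$. Therefore $\bar\epsilon(t)=r+O(1)$, uniformly for $\delta\le t\le e^{2r}$.

The definition of $\tau$ gives $\min\{e^{\bar\epsilon(t)}x,\ t\}\le\tau(x)\le e^{\bar\epsilon(t)}x+t$. Taking $t=xe^r$, we obtain
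$$\tau(x)=\Theta(xe^r)\qquad\text{for }1\le x\le e^r. \tag{D.2}$$
Let $R=\tau(1)=\Theta(e^r)$. Note that $\log^2m=o(R)$ and $R=o(m)$.

*Upper bound in (a).* We use the geometric dropping of Ghazi et al. (2025), with ratio $R$. Let $\mathbb P(J=j)=(1-v)v^j$, $\Lambda=R^{-J}$ and $K\sim\mathrm{Bin}(m,\Lambda)$, so that $\mathbb P(K\ne m)\le v$. The formula $z(x)=\mathbb E[\Lambda f(\Lambda x)]$ extends $z$ to a non-increasing function on $[0,\infty)$.

Shifting $j$ by one gives $z(Rx)\ge(v/R)\,z(x)$. Moreover $\tau(x)\le R\max\{1,x\}$, and $z(1)\ge z(0)/e$ by (2.2). Thus $z(x)\le(eR/v)\,z(\tau(x))$ for all $x\geq0$. Theorem 4.1 gives $\Delta_K(\epsilon)\le\delta$ at
$$\epsilon=\bar\epsilon(\delta)+1+\ell+\log R=\ell+2r+O(1).$$

*Lower bound on $\epsilon_{\rm all}$.* Since $R\ge\ell$, we have $x_*\le1$, and so $\delta\le e^{-x_*}/50$. By (D.2), $\Gamma=\ell+r+O(1)$. Apply Theorem 6.1 with $\epsilon'=\bar\epsilon(1)$.

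*Lower bound on $\epsilon_{\rm run}$, and part (b).* Apply Theorem 4.2 with $x=w=1$, $x'=R$ and $\epsilon'=\bar\epsilon(1)$. For any $K$ with $z(2)\ge1/20$, it shows that $\Delta_K(\epsilon)\le\delta$ requires
$$\epsilon\ge r+\log\frac1{z(R)}-O(1). \tag{D.3}$$
If $V_m(K)\le v$, then $K/m\in[1/2,3/2]$ except with probability $4v$. Hence
$$z(2)\ge(1-4v)\big(\tfrac32e^{-3}-o(1)\big)\ge\tfrac1{20}.$$
Using $Ku(1-u)^{K-1}\le1$ on the exceptional event, we also get
$$z(R)\le\tfrac32e^{-R/3}+\frac{4v}R\le\frac{5v}R.$$
Now (D.3) gives $\epsilon\ge\ell+2r-O(1)$.

For the Poisson and binomial distributions, $z(t)$ equals $e^{-t}$ and $(1-t/n)^{n-1}$, respectively. In both cases $z(2)\ge1/20$ and $z(R)\le e^{1-R}$. By (D.3), $\epsilon\ge R-O(1)=\Omega(e^r)$. ∎
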